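\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{apalike}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\title{A nonequilibrium potential for reciprocal Wilson--Cowan networks, and cases in which it is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An explicit energy landscape is known for one excitatory and one inhibitory population without refractoriness, when recurrent couplings dominate. We construct one for the original Wilson--Cowan equations, refractory factors included, with any number of reciprocally coupled populations. A linear matrix inequality on the couplings and relaxation times makes it a Lyapunov function for all increasing sigmoids and all constant inputs. Multistability is allowed. For connected networks whose symmetrized coupling matrix is positive definite, we prove that the inequality is optimal in four classes: bipartite graphs, inverse $M$-matrix couplings, three populations, and arbitrary excitatory graphs with local inhibition and a common excitatory time scale. In these classes, whenever the inequality fails, some sigmoids and inputs produce a periodic orbit. For two populations we give the exact threshold in closed form for all positive couplings. Without refractoriness we do so also under arbitrary bounds on the slopes, and the landscape then extends to couplings that are not dominated by recurrence.
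\end{abstract}

\section{INTRODUCTION}\label{sec:1}
A flow $\dot\x=\f(\x)$ with several attractors is best understood when a single function decreases along all its trajectories. In the theory of weakly perturbed dissipative systems \cite{graham}, this role is played by the \emph{nonequilibrium potential} (NEP), which solves
\begin{equation}\label{eq:HJ}
\f\tp\nabla\Phi+(\nabla\Phi)\tp Q\,\nabla\Phi=0
\end{equation}
for a diffusion matrix $Q$. Our concern is the deterministic flow. So by a NEP we mean a $C^1$ function whose critical points are the fixed points of $\f$, and which solves Eq.~(\ref{eq:HJ}) for some continuous, positive definite $Q(\x)$. It decreases strictly along every nonconstant trajectory. Hence one periodic orbit rules out a NEP of any form.

For neural networks, the classical energy functions \cite{cg,hopfield} need couplings that are symmetric up to positive weights; see also \cite{bolelli}. This excludes a loop between excitation and inhibition. Such loops are allowed in \cite{seung}, where the couplings are symmetric within each cell type and antisymmetric between types. That construction requires the recurrent excitation to be bounded in terms of the slopes of the responses. The recent certificate of \cite{retnaraj} needs no symmetry at all. It assumes bounded slopes and diagonal stability, which forces the fixed point to be unique.

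The starting point of this work is \cite{deza}. Those authors found a NEP for one excitatory and one inhibitory population, with arbitrary responses and hence with room for bistability. They require the coupling matrix to have $\det J<0$. They also drop the refractory factors of \cite{wc}, for which their integrability condition fails. A third restriction is left implicit: their matrix $Q$ is positive definite only if
\begin{equation}\label{eq:old}
q:=\frac{j_{12}j_{21}}{j_{11}j_{22}}<\frac{4\tau_1\tau_2}{(\tau_1+\tau_2)^2},
\end{equation}
where $j_{kl}$ are the coupling strengths and $\tau_k$ the relaxation times.

Our aim is to find how far an energy landscape really extends when the responses are increasing sigmoids. Section~\ref{sec:2} introduces the model. Section~\ref{sec:3} constructs a NEP for reciprocal networks of any size, with refractoriness (Theorem~\ref{th:1}). Section~\ref{sec:4} treats connected networks with a positive definite symmetrized coupling matrix. It shows that in four classes of them, periodic orbits become possible as soon as the construction fails (Theorem~\ref{th:2}). Section~\ref{sec:5} gives exact thresholds for two populations and either sign of $\det J$, both with refractoriness and unrestricted slopes, and with bounded slopes and no refractoriness (Theorem~\ref{th:3}). Section~\ref{sec:6} concludes.

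\section{THE WILSON--COWAN NETWORK}\label{sec:2}
Consider $n$ populations, split into an excitatory set $\E$ and an inhibitory set $\I$. Put $\epsilon_k=1$ on $\E$ and $\epsilon_k=-1$ on $\I$. The activities obey \cite{wc}
\begin{equation}\label{eq:WC}
\tau_k\dot x_k=-x_k+(\nu_k-r_kx_k)\,s_k(i_k),\qquad \mathbf i=J\x+\bm\mu,\qquad J_{kl}=j_{kl}\,\epsilon_l,
\end{equation}
with $\tau_k,\nu_k>0$, $r_k\ge0$, $j_{kl}\ge0$, and constant inputs $\bm\mu$. We fix finite saturation levels $s_k^-<s_k^+$ with $1+r_ks_k^->0$. A \emph{sigmoid} is any $C^1$ map $s_k$ of $\mathbb R$ onto $(s_k^-,s_k^+)$ with $s_k'>0$. The word \emph{network} refers to the data $J,\tau_k,\nu_k,r_k,s_k^\pm$; the sigmoids and inputs remain free. Periodic orbits are always understood to be nonconstant.

We call the network \emph{reciprocal} if $c_kj_{kl}=c_lj_{lk}$ for some weights $c_k>0$. With $d_k:=\epsilon_kc_k$ and $D:=\diag(d_k)$, the matrix
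\[A:=DJ\]
is then symmetric. The \emph{graph} of the network links $k\ne l$ when $j_{kl}>0$. Every tree of two-way connections is reciprocal, whatever their strengths. In particular so is the excitatory--inhibitory pair, for which $A\succ0$ is the condition $\det J<0$. Here $\succ0$ and $\succeq0$ mean positive definite and positive semidefinite.

Refractoriness amounts to a relaxation time that depends on the current. Indeed, Eq.~(\ref{eq:WC}) reads
\begin{equation}\label{eq:relax}
\dot x_k=f_k=\frac{\varphi_k(i_k)-x_k}{T_k(i_k)},\qquad
\varphi_k:=\frac{\nu_ks_k}{1+r_ks_k},\qquad T_k:=\frac{\tau_k}{1+r_ks_k},
\end{equation}
with $\varphi_k'>0$. We say that a time is \emph{attainable} by population $k$ if it equals $\tau_k/(1+r_ks)$ for some $s\in(s_k^-,s_k^+)$. What will matter is the fastest excitation and the slowest inhibition:
\[
\hat\tau_k:=\frac{\tau_k}{1+r_ks_k^+}\quad(k\in\E),\qquad
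\hat\tau_k:=\frac{\tau_k}{1+r_ks_k^-}\quad(k\in\I).
\]

The natural phase space is the open box $\mathcal B:=\prod_k\varphi_k(\mathbb R)$. \emph{Every trajectory eventually stays in a compact subset of $\mathcal B$.} To see this, note that $x_k$ relaxes toward the bounded quantity $\varphi_k(i_k)$ at a rate bounded below. So the trajectory and its currents are bounded. Then $\varphi_k(i_k)$ stays in a compact subinterval of $\varphi_k(\mathbb R)$, which $x_k$ approaches. By LaSalle's principle, a NEP on $\mathcal B$ therefore makes every trajectory tend to the set of fixed points.

\section{NONEQUILIBRIUM POTENTIAL}\label{sec:3}
Let the network be reciprocal. For $\x\in\mathcal B$, let $\eta_k:=\varphi_k^{-1}(x_k)$ be the current that would keep $x_k$ at rest. Define
\[
U:=\sum_kd_k\int_{\varphi_k(0)}^{x_k}\bigl[\varphi_k^{-1}(z)-\mu_k\bigr]dz-\frac12\,\x\tp A\x,\qquad
K_k:=\int_{\eta_k}^{i_k}\frac{\varphi_k(z)-x_k}{T_k(z)}\,dz .
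\]
For any real matrix $\Theta=\diag(\theta_k)$, our candidate is
\begin{equation}\label{eq:Phi}
\Phi_\Theta:=U-\sum_kd_k\theta_kK_k .
\end{equation}

Let $\bar g_k$ and $1/\bar T_k$ be the mean values of $\varphi_k'$ and $1/T_k$ between $\eta_k$ and $i_k$. They are positive and continuous on $\mathcal B$, and Eq.~(\ref{eq:relax}) gives $i_k-\eta_k=T_k(i_k)f_k/\bar g_k$. The integrand of $K_k$ vanishes at its lower limit, so
\[
\partial_lU=-d_l(i_l-\eta_l),\qquad
\partial_lK_k=f_kJ_{kl}-\delta_{kl}\,\frac{i_k-\eta_k}{\bar T_k}.
\]
Therefore
\begin{equation}\label{eq:grad}
\nabla\Phi_\Theta=-G\,\f,\qquad G:=A\Theta+\diag(\Delta_k),\qquad
\Delta_k:=d_k\Bigl(1-\frac{\theta_k}{\bar T_k}\Bigr)\frac{T_k(i_k)}{\bar g_k},
\end{equation}
and along trajectories
\begin{equation}\label{eq:diss}
\dot\Phi_\Theta=-\frac12\,\dot\x\tp P\,\dot\x-\sum_k\Delta_k\dot x_k^2,\qquad P:=\Theta A+A\Theta .
\end{equation}

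\emph{If $G+G\tp\succ0$ on $\mathcal B$, then $\Phi_\Theta$ is a NEP.} Indeed $G$ is then invertible, $\f=-G^{-1}\nabla\Phi_\Theta$, and Eq.~(\ref{eq:HJ}) holds with
\[Q=\tfrac12\,G^{-1}(G+G\tp)(G^{-1})\tp\succ0 .\]
This $Q$ depends on $\x$. That is how we avoid the obstruction met in \cite{deza}, where $Q$ is constant.

\begin{theorem}\label{th:1}
Let the network be reciprocal. Suppose that some $\theta_k>0$ satisfy
\begin{equation}\label{eq:LMI}
\Theta A+A\Theta\succeq0,\qquad \theta_k\le\hat\tau_k\ \ (k\in\E),\qquad \theta_k\ge\hat\tau_k\ \ (k\in\I).
\end{equation}
Then for all sigmoids and inputs, $\dot\Phi_\Theta\le0$ on $\mathcal B$, and Eq.~(\ref{eq:WC}) has no periodic orbit. Moreover, $\Phi_\Theta$ is a NEP if $P\succ0$, or if each $k$ has $r_k>0$ or $\theta_k\neq\hat\tau_k$.
\end{theorem}

\begin{proof}
We have $\bar T_k\ge\hat\tau_k$ on $\E$ and $\bar T_k\le\hat\tau_k$ on $\I$, strictly if $r_k>0$. So $\Delta_k\ge0$, and $\Delta_k>0$ unless $r_k=0$ and $\theta_k=\tau_k$. By Eqs.~(\ref{eq:grad}) and (\ref{eq:diss}), this proves the statements on $\Phi_\Theta$.

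It remains to exclude periodic orbits when the dissipation is degenerate. On such an orbit $\dot\Phi_\Theta\equiv0$. Thus $P\dot\x\equiv0$, and each $k$ has either $\dot x_k\equiv0$ or $T_k\equiv\theta_k$. In both cases $\theta_k\dot x_k+x_k=\varphi_k(i_k)$. Multiply this by $(A\dot\x)_k=d_k\,di_k/dt$. The right side becomes a total derivative. Writing $\langle\cdot\rangle$ for the mean over a period and $\y:=\x-\langle\x\rangle$, we get
\begin{equation}\label{eq:avg}
\bigl\langle(\theta_k\dot y_k+y_k)(A\dot\y)_k\bigr\rangle=0\qquad\text{for each }k.
\end{equation}

We show by induction that $P\Theta^m\y\equiv0$ for all $m\ge0$. The case $m=0$ holds because $P\y$ is constant and has zero mean. For $m\ge1$, multiply Eq.~(\ref{eq:avg}) by $2\theta_k^{2m}$, sum over $k$, and integrate by parts:
\[
\bigl\langle\dot\y\tp(\Theta^{2m+1}A+A\Theta^{2m+1})\dot\y\bigr\rangle
+\bigl\langle\y\tp(\Theta^{2m}A-A\Theta^{2m})\dot\y\bigr\rangle=0 .
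\]
Expand both matrices with the telescoping identity
\[\Theta^pA-(-1)^pA\Theta^p=\sum_{a+b=p-1}(-1)^b\,\Theta^aP\,\Theta^b .\]
Terms with $a<m$ or $b<m$ vanish by the induction hypothesis. This leaves $\langle\dot\y\tp\Theta^mP\Theta^m\dot\y\rangle=0$. Hence $P\Theta^m\dot\y\equiv0$, and so $P\Theta^m\y\equiv0$.

Since $A=\int_0^\infty e^{-z\Theta}Pe^{-z\Theta}dz$, it follows that $A\y\equiv0$. The currents are then constant, and by Eq.~(\ref{eq:relax}) the periodic solution is constant too.
\end{proof}

For example, suppose $A\succeq0$ and $\max_\I\hat\tau_k<\min_\E\hat\tau_k$. Then a multiple of the identity serves as $\Theta$, and a NEP exists on every graph.

When all $r_k=0$, the ingredients of Eq.~(\ref{eq:Phi}) are known.
\begin{itemize}
\item $U$ is the saddle function of \cite{seung}, and the $K_k$ are their kinetic terms. Their combination corresponds to $\theta_k=-\epsilon_k\theta$, which cancels the couplings between $\E$ and $\I$ in $P$. Correcting an indefinite potential by kinetic terms goes back to \cite{bm}.
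\item A positive combination of the $K_k$ alone is the Lyapunov function of \cite{retnaraj}.
\item For $\theta_k=\tau_k$ one has $\nabla\Phi_\Theta=A[\x-\bm\varphi(\mathbf i)]$. For $n=2$ this is the NEP of \cite{deza}, up to normalization. Only for this choice do all $\Delta_k$ vanish, so that monotonicity plays no role.
\end{itemize}
What we add here is the weight $1/T_k(z)$ inside $K_k$, and the freedom to choose each $\theta_k$ separately. The next two sections show that, in the cases treated there, no other construction can reach further.

\section{THEORETICAL ANALYSIS}\label{sec:4}
In this section the network is reciprocal, its graph is connected, both cell types are present, and $A\succ0$. We ask by what factor inhibition may be slowed down before Eq.~(\ref{eq:LMI}) fails. The answer is the value of a semidefinite program in $(\kappa,\Theta)$:
\begin{equation}\label{eq:Lambda}
\Lambda:=\max\bigl\{\kappa:\ P\succeq0,\ \ \theta_k\le\hat\tau_k\ (k\in\E),\ \ \theta_k\ge\kappa\hat\tau_k\ (k\in\I)\bigr\}.
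\end{equation}
Here $P\succeq0$ forces $\theta_k\ge0$ and $(\theta_k+\theta_l)^2A_{kl}^2\le4\theta_k\theta_lA_{kk}A_{ll}$. So along each link, $\theta_l$ is at most a constant times $\theta_k$. By connectedness the feasible $\Theta$ form a compact set, and the maximum is attained. Multiples of the identity show that $\Lambda>0$. Hence a maximizer has all $\theta_k>0$.

\begin{theorem}\label{th:2}
Consider a connected reciprocal network with both cell types and $A\succ0$.

\emph{(i)} If $\Lambda\ge1$, no sigmoids and inputs give a periodic orbit. If $\Lambda>1$, a single $\Theta$ makes $\Phi_\Theta$ a NEP for all of them.

\emph{(ii)} Suppose $\Lambda<1$, and that one of the following holds:
\begin{itemize}
\item[(a)] the graph is bipartite, with the cell types placed on it arbitrarily;
\item[(b)] the inverse of the matrix $(j_{kl})$ has nonpositive off-diagonal entries;
\item[(c)] $n=3$;
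\item[(d)] each inhibitory population is linked to just one other population, which is excitatory, and $\hat\tau_k$ is the same for all $k\in\E$.
\end{itemize}
Then Eq.~(\ref{eq:WC}) has a periodic orbit for some smooth sigmoids and some inputs. If all $r_k>0$, the sigmoids can be taken logistic.
\end{theorem}

Class (a) contains trees and square lattices. Class (b) contains fully connected networks, such as $j_{kl}=a\delta_{kl}+b$ with $a,b>0$, or $j_{kl}=e^{-|z_k-z_l|}$ for distinct points $z_k$ on a line. Class (d) describes Wilson--Cowan nodes joined through an excitatory connectome with any connected graph.

Part (i) follows from Theorem~\ref{th:1}. For $\Lambda>1$, divide a maximizer by $\sqrt\Lambda$, so that all the bounds on the $\theta_k$ in Eq.~(\ref{eq:LMI}) become strict.

For part (ii), call $\uu\in\mathbb R^n$ a \emph{test vector} if
\begin{equation}\label{eq:test}
u_k(J\uu)_k\ge0\quad\text{for all }k,\qquad \sum_k\hat\tau_k\,u_k(A\uu)_k<0 .
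\end{equation}
We first find a test vector, then turn it into an imaginary eigenvalue, and finally into a periodic orbit.

\subsection{From the matrix inequality to a test vector}\label{ssec:4.1}
A strictly feasible semidefinite program with finite value has a dual that attains the same value \cite{vb}. Program (\ref{eq:Lambda}) is strictly feasible: take $\kappa=0$ and all $\theta_k$ equal and small. Its dual therefore provides $X\succeq0$ such that the numbers $p_k:=(AX)_{kk}$ satisfy
\begin{equation}\label{eq:dual}
\epsilon_kp_k\ge0,\qquad \sum_{k\in\I}\hat\tau_kp_k=-1,\qquad \sum_{k\in\E}\hat\tau_kp_k=\Lambda .
\end{equation}
In particular $X\ne0$. For a maximizer $\Theta$ we have
\[0\le\tfrac12\tr(PX)=\sum_k\theta_kp_k\le\Lambda-\Lambda=0,\]
so $PX=0$. If $X=\uu\uu\tp$, then Eq.~(\ref{eq:dual}) and $\Lambda<1$ say that $\uu$ is a test vector. This is certainly the case when $\dim\ker P\le1$.\footnote{Using sign patterns to force rank-one solutions is a known device in quadratic programming and power flow \cite{kk,ll}.}

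\emph{Case (a).} We have $P_{kl}=\epsilon_k\epsilon_l(\theta_k+\theta_l)c_kj_{kl}$. Conjugate $P$ by $\diag(\epsilon_k)$, and then change signs on one side of the bipartition. The result is irreducible and has nonpositive off-diagonal entries. By the Perron--Frobenius theorem its least eigenvalue is simple. As $P\succeq0$, this gives $\dim\ker P\le1$.

\emph{Case (b).} The matrix $A^{-1}PA^{-1}$ has entries $(\theta_k+\theta_l)(A^{-1})_{kl}$. It is irreducible, because $A$ and hence $A^{-1}$ are. After conjugation by $\diag(\epsilon_k)$, its off-diagonal entries are nonpositive. Again $\dim\ker P\le1$.

\emph{Case (c).} As $P\ne0$, the rank of $X$ is at most two. Suppose it is two. The symmetric matrices $Z$ whose range lies in that of $X$ form a space of dimension three. So some such $Z\ne0$ has $(AZ)_{11}=(AZ)_{22}=0$. From $\tr(PZ)=0$ we get $(AZ)_{33}=0$ as well. Thus $\tr(AZ)=0$, and $Z$ is indefinite. The matrices $X+\zeta Z$ all have the same $p_k$. For the largest $\zeta$ with $X+\zeta Z\succeq0$, the rank is one.

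\emph{Case (d).} Here the test vector is explicit. Let $\hat\tau_\E$ be the common excitatory time, and write $l\sim k$ if $l\in\I$ is linked to $k\in\E$. For $\kappa>0$ put
\[
\rho_l:=\max\Bigl\{1,\frac{\kappa\hat\tau_l}{\hat\tau_\E}\Bigr\},\qquad
\Gamma(\kappa):=\diag\Bigl(\sum_{l\sim k}\frac{(1+\rho_l)^2}{4\rho_l}\,\frac{A_{kl}^2}{A_{ll}}\Bigr)_{k\in\E}.
\]
Take $\theta_k=\hat\tau_\E$ on $\E$ and $\theta_l=\rho_l\hat\tau_\E$ on $\I$. The Schur complement of the inhibitory block of $P$ is then $2\hat\tau_\E[A_{\E\E}-\Gamma(\kappa)]$. So $\Lambda\ge1$ whenever
\begin{equation}\label{eq:conn}
A_{\E\E}-\Gamma(1)\succeq0 .
\end{equation}

Suppose Eq.~(\ref{eq:conn}) fails. For small $\kappa$ all $\rho_l=1$, and $A_{\E\E}-\Gamma(\kappa)$ is a Schur complement of $A$, hence positive definite. So for some $\kappa\in(0,1)$ it has a null vector $\uu_\E\neq0$. For $l\sim k$ set $u_l:=-(1+\rho_l)A_{kl}u_k/(2\rho_lA_{ll})$. The products $p_m:=u_m(A\uu)_m$ are then
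\[
p_l=-\frac{\rho_l^2-1}{4\rho_l^2}\,\frac{A_{kl}^2}{A_{ll}}\,u_k^2\le0\quad(l\sim k),\qquad
p_k=\sum_{l\sim k}\rho_l|p_l|\ge0\quad(k\in\E).
\]
The $p_l$ are not all zero, since $\sum_mp_m=\uu\tp A\uu>0$. Also, $p_l\ne0$ implies $\rho_l\hat\tau_\E=\kappa\hat\tau_l$. Hence $\sum_m\hat\tau_mp_m=(\kappa-1)\sum_{l\in\I}\hat\tau_l|p_l|<0$, and $\uu$ is a test vector.

\subsection{From a test vector to an imaginary eigenvalue}\label{ssec:4.2}
At a fixed point where $\varphi_k'=1/h_k$ and $T_k=t_k$, the eigenvalues of the Jacobian are the zeros of $\det N(\lambda)$, with
\[N(\lambda):=\diag\bigl(h_k(1+\lambda t_k)\bigr)-J .\]

\begin{lemma}\label{lem:1}
If $A\succ0$ and a test vector exists, then $\det N(\im\omega)=0$ for some $\omega>0$, some $h_k>0$ and some attainable $t_k$.
\end{lemma}

\begin{proof}
Let $\uu^0$ be a test vector. For small $\delta>0$, define $\uu$ by the linear equations
\[
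(J\uu)_k=(J\uu^0)_k+\delta u_k^0\quad\text{if }u_k^0\ne0,\qquad u_k=\delta(J\uu)_k\quad\text{if }u_k^0=0 .
\]
At $\delta=0$ this system is nonsingular, since no principal minor of $J=D^{-1}A$ vanishes. So $\uu\to\uu^0$ as $\delta\to0$. Where $u_k^0\ne0$, both $u_k$ and $(J\uu)_k$ have the sign of $u_k^0$. Thus $(J\uu)_k=h_ku_k$ with $h_k>0$, for every $k$. Taking $\delta$ small and attainable $t_k$ close to $\hat\tau_k$, we get from Eq.~(\ref{eq:test})
\begin{equation}\label{eq:neg}
\sum_kd_kh_kt_ku_k^2<0 .
\end{equation}

Now replace $h_k$ by $zh_k$ on $\E$ and by $h_k/\sigma$ on $\I$, with $0<\sigma\le1$. Let $B_\E(\lambda)$ and $B_\I(\lambda)$ be the two blocks of $\diag(c_kh_k(1+\lambda t_k))$. For small $|\lambda|$ we can eliminate the inhibitory components. The modified $N(\lambda)$ is then singular exactly when
\begin{equation}\label{eq:pencil}
\begin{gathered}
\det\bigl[zB_\E(\lambda)-C(\lambda,\sigma)\bigr]=0,\\
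C(\lambda,\sigma):=A_{\E\E}-\sigma A_{\E\I}\bigl[B_\I(\lambda)+\sigma A_{\I\I}\bigr]^{-1}A_{\I\E}.
\end{gathered}
\end{equation}
This equation also makes sense at $\sigma=0$. For $\lambda=\im\omega$ with $\omega>0$ small, its roots $z$ have three properties.
\begin{itemize}
\item \emph{For all $\sigma\in[0,1]$, every root has $\operatorname{Re}z>0$.} Indeed $C(0,\sigma)\succeq A_{\E\E}-A_{\E\I}A_{\I\I}^{-1}A_{\I\E}\succ0$. So at $\lambda=0$ the roots are real and bounded below by a positive constant. Continuity and compactness do the rest.
\item \emph{At $\sigma=0$, every root has $\operatorname{Im}z<0$.} This is because $z=\w^*A_{\E\E}\w/\w^*B_\E(\im\omega)\w$ for a null vector $\w$.
\item \emph{At $\sigma=1$, some root has $\operatorname{Im}z>0$.} For $\lambda=0$, $z=1$ is a root with null vector $\uu_\E\ne0$, and $\uu_\I=-[B_\I(0)+A_{\I\I}]^{-1}A_{\I\E}\uu_\E$. The roots are the eigenvalues of $B_\E^{-1/2}CB_\E^{-1/2}$, which is analytic in $\lambda$ and real symmetric for real $\lambda$. By Rellich's theorem \cite[Ch.~II]{kato} they form analytic branches. The derivatives of the branches through $z=1$ are the eigenvalues of the form $\partial_\lambda(C-B_\E)$ on the null space, relative to $B_\E(0)$. By Eq.~(\ref{eq:neg}),
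\[\uu_\E\tp\,\partial_\lambda(C-B_\E)\big|_{\lambda=0}\,\uu_\E=-\sum_kd_kh_kt_ku_k^2>0 .\]
So some branch has $z'(0)>0$, and $z(\im\omega)=1+\im\omega z'(0)+O(\omega^2)$.
\end{itemize}
The largest imaginary part of a root is continuous in $\sigma$, so it vanishes at some $\sigma\in(0,1)$. There Eq.~(\ref{eq:pencil}) has a real root $z>0$, and the modified $h_k$ are the required ones.
\end{proof}

\subsection{From an imaginary eigenvalue to a periodic orbit}\label{ssec:4.3}
The eigenvalue just found may be multiple, and zero may also be an eigenvalue. We adapt the implicit-function proof of Hopf's theorem \cite{cr}, using the sigmoids and inputs to remove these degeneracies. The next lemma needs only reciprocity.

\begin{lemma}\label{lem:2}
In a reciprocal network, let $\det N(\im\omega)=0$ with $\omega>0$, $h_k>0$ and attainable $t_k$. Then Eq.~(\ref{eq:WC}) has a periodic orbit for some smooth sigmoids and inputs. The sigmoids of the populations with $r_k>0$ can be taken logistic.
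\end{lemma}

\begin{proof}
Take the largest such $\omega$. Then $N(\im m\omega)$ is invertible for all integers $m\ge2$. This survives small changes of $h_k$ and $t_k$ at fixed $\omega$, because for large $m$ the diagonal dominates uniformly.

Let $R:=\{k:r_k>0\}$. Choose smooth sigmoids $\psi_k$, logistic for $k\in R$ and affine near $0$ otherwise. Put $s_k(i):=\psi_k(z_k+\gamma_ki)$, with $z_k=0$ outside $R$. Adjust $z_k$ and $\gamma_k>0$ so that $T_k(0)=t_k$ and $\varphi_k'(0)=1/h_k$. For $k\in R$, the map
\[(z_k,\gamma_k)\mapsto Y_k:=h_k(1+\im\omega t_k)\in\mathbb C\]
is a local diffeomorphism. So $Y_k$ may be used as a free complex parameter.

It suffices to find a nonconstant $2\pi/\omega$-periodic solution $\bm\xi$ of
\begin{equation}\label{eq:F}
F_k:=h_k\bigl[T_k(i_k)\dot\xi_k+\xi_k-\varphi_k(i_k)+\varphi_k(0)\bigr]=0,\qquad \mathbf i=J(\bm\xi-\langle\bm\xi\rangle).
\end{equation}
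Then $\x=\bm\varphi(0)+\bm\xi$ solves Eq.~(\ref{eq:WC}) with the constant input $\bm\mu=-J\langle\x\rangle$.

Write $N:=N(\im\omega)=\diag(Y_k)-J$. Suppose first that some $\uu\in\ker N\setminus\{0\}$ vanishes on $R$. Then so does $J\uu$, and $\bm\xi=\varepsilon\operatorname{Re}(\uu e^{\im\omega t})$ solves Eq.~(\ref{eq:F}) exactly for small $\varepsilon$.

Otherwise each nonzero $\uu\in\ker N$ has $u_k\ne0$ for some $k\in R$. As $DN$ is complex symmetric, $\uu\tp DN=0$. Change $Y_k$ by a small $\delta\ne0$. A null vector $\w$ of the new matrix satisfies $\delta\,d_ku_kw_k=0$, so the new kernel is $\ker N\cap\{w_k=0\}$. This lowers the dimension by exactly one. Repeating it as needed, we may assume that $\ker N=\mathbb C\uu$, with $u_k\ne0$ for some $k\in R$. We keep this $Y_k$ as the only parameter.

Now $F$ is a smooth map from periodic $C^1$ functions to periodic $C^0$ functions, and it vanishes at $\bm\xi=0$ for every $Y_k$. Its linearization $L$ acts as $\diag(h_l)$ on constants, and as $N(\im m\omega)$ on the harmonic $m\ge1$. It is a compact perturbation of the invertible operator $\diag(h_l(1+t_l\,d/dt))$, hence Fredholm of index zero. Its kernel is $\{\operatorname{Re}(c\,\uu e^{\im\omega t}):c\in\mathbb C\}$. Its range consists of the functions whose first harmonic $\operatorname{Re}(\mathbf v e^{\im\omega t})$ has $\uu\tp D\mathbf v=0$.

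Put $\bm\xi=\varepsilon[\operatorname{Re}(\uu e^{\im\omega t})+\w]$, with $\w$ in a closed complement of $\ker L$. The map $F/\varepsilon$ extends smoothly to $\varepsilon=0$, where it vanishes for $\w=0$ and the given $Y_k$. Its derivative there with respect to $(\w,Y_k)$ is
\[(\w,\delta Y)\mapsto L\w+\operatorname{Re}(\delta Y\,u_k\,\mathbf e_k\,e^{\im\omega t}),\]
where $\mathbf e_k$ is the $k$th unit vector. This is an isomorphism because $d_ku_k^2\ne0$. The implicit function theorem gives a solution for each small $\varepsilon\ne0$, with $\w\to0$ as $\varepsilon\to0$. It is therefore nonconstant.
\end{proof}

Subsection~\ref{ssec:4.1} and Lemmas~\ref{lem:1} and \ref{lem:2} complete the proof of Theorem~\ref{th:2}. The proof gives two further facts. Part (ii) holds on any graph for which some maximizer of Eq.~(\ref{eq:Lambda}) has $\dim\ker P=1$. And in class (d), periodic orbits are absent for all sigmoids and inputs exactly when Eq.~(\ref{eq:conn}) holds.

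\section{TWO POPULATIONS WITH DIFFERENT RELAXATION TIMES}\label{sec:5}
Let $\E=\{1\}$, $\I=\{2\}$, and all $j_{kl}>0$. We make no assumption on $\det J$. With $c_1=j_{21}$ and $c_2=j_{12}$, the ratio $q$ of Eq.~(\ref{eq:old}) equals $A_{12}^2/(A_{11}A_{22})$.

The local analysis is classical \cite{wc,boki}. At a fixed point put $a=j_{11}/h_1$, $b=j_{22}/h_2$ and $\rho=t_2/t_1$. The Jacobian has trace $(a-1)/t_1-(1+b)/t_2$ and determinant $[qab-(a-1)(1+b)]/(t_1t_2)$. So its eigenvalues are imaginary and nonzero exactly when
\begin{equation}\label{eq:hopf}
a=1+\frac{1+b}{\rho},\qquad q>H_\rho(b):=\frac{(1+b)^2}{b\,(1+b+\rho)} .
\end{equation}
The derivative $H_\rho'(b)$ has the sign of $b(\rho-1)-(\rho+1)$. For $\rho>1$, $H_\rho$ has the minimum $4\rho/(1+\rho)^2$, attained at $b_0:=(\rho+1)/(\rho-1)$. For $\rho\le1$ it decreases to $1$, and we put $b_0:=\infty$. The next theorem shows that this local obstruction is the only one.

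\begin{theorem}\label{th:3}
For the excitatory--inhibitory pair with all $j_{kl}>0$, consider either of the following settings.
\begin{itemize}
\item[(a)] $r_1,r_2\ge0$ are arbitrary and all sigmoids are allowed. Put
\[\hat\rho:=\max\Bigl\{1,\ \frac{\tau_2}{\tau_1}\,\frac{1+r_1s_1^+}{1+r_2s_2^-}\Bigr\},\qquad q_c:=\frac{4\hat\rho}{(1+\hat\rho)^2}.\]
\item[(b)] $r_1=r_2=0$, and the allowed sigmoids are those with $j_{11}\nu_1s_1'\le\alpha$ and $j_{22}\nu_2s_2'\le\beta$, for given $\alpha,\beta\in(0,\infty)$. Put $\rho:=\tau_2/\tau_1$ and
\[b_*:=\min\{\beta,\ \rho(\alpha-1)-1,\ b_0\},\qquad
q_c:=\begin{cases}H_\rho(b_*)&\text{if }b_*>0,\\ \infty&\text{if }b_*\le0.\end{cases}\]
\end{itemize}
Periodic orbits are absent for all allowed sigmoids and all inputs if and only if $q\le q_c$. If $q<q_c$, a single $\Theta$ makes $\Phi_\Theta$ a NEP for all of them.
\end{theorem}

\begin{proof}
(a) For $\Theta=\hat\tau_1\diag(1,\hat\rho)$ we have $P\succeq0$ if $q\le q_c$, and $P\succ0$ if $q<q_c$. So Theorem~\ref{th:1} applies. If $q>q_c$, take attainable $t_k$ so close to $\hat\tau_k$ that $\inf_bH_{t_2/t_1}(b)<q$. Then Eq.~(\ref{eq:hopf}) can be met, and Lemma~\ref{lem:2} applies.

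(b) Let $q>q_c$. Then Eq.~(\ref{eq:hopf}) holds with $b=b_*\le\beta$ and $a=1+(1+b_*)/\rho\le\alpha$. Take sigmoids that are affine near $0$ with these gains, and nowhere steeper. Choose the inputs so that $\mathbf i=0$ at a fixed point. Near that point the flow is a linear center, so it has periodic orbits.

Now let $q\le q_c$, and measure time so that $\tau_1=1$ and $\tau_2=\rho$. In Eq.~(\ref{eq:grad}), $\Delta_k=d_k(\tau_k-\theta_k)/\bar g_k$. If $\theta_1\le1$ and $\theta_2\ge\rho$, the slope bounds give
\[
G+G\tp\succeq S:=\begin{pmatrix}2A_{11}m_1&(\theta_1+\theta_2)A_{12}\\(\theta_1+\theta_2)A_{12}&2A_{22}m_2\end{pmatrix},
\]
where $m_1:=\theta_1+(1-\theta_1)/\alpha$ and $m_2:=\theta_2+(\theta_2-\rho)/\beta$. Note that $\theta_1$ may now be negative. We have $S\succ0$ if and only if $m_1,m_2>0$ and $q(\theta_1+\theta_2)^2<4m_1m_2$.

If $b_*\le0$, take $\theta_2=\rho$ and $\theta_1=\delta-\rho$. Then $m_2=\rho$ and $m_1=[\delta(\alpha-1)-b_*]/\alpha$. For $b_*<0$, the choice $\delta=0$ gives $S\succ0$. For $b_*=0$ we have $\alpha>1$, and a small $\delta>0$ gives $S\succ0$.

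If $b_*>0$, choose $\Theta$ according to the term that attains the minimum:
\[
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|cc|cc}
b_*&\theta_1&\theta_2&m_1&m_2\\\hline
\beta&1&1+\dfrac{2\rho}{1+b_*}&1&\dfrac{1+b_*+\rho}{b_*}\\
\rho(\alpha-1)-1&\rho\,\dfrac{b_*-1}{b_*+1}&\rho&\dfrac{\rho\,b_*}{1+b_*+\rho}&\rho\\
b_0&1&\rho&1&\rho
\end{array}
\]
The conditions $\theta_1\le1$ and $\theta_2\ge\rho$ follow from $b_*(\rho-1)\le\rho+1$, which holds because $b_*\le b_0$. In each row, $4m_1m_2/(\theta_1+\theta_2)^2=H_\rho(b_*)=q_c$. So for $q<q_c$ we have $S\succ0$, and $\Phi_\Theta$ is a NEP.

For $q=q_c$, the matrix $S\succeq0$ has rank one. On a periodic orbit $\dot\Phi_\Theta\equiv0$, so $\dot\x$ would stay in the line $\ker S$. The orbit would then lie on a straight line, which is impossible.
\end{proof}

Three consequences show how this differs from earlier results.
\begin{itemize}
\item \emph{Fast inhibition costs nothing.} Without refractoriness, the range (\ref{eq:old}) shrinks to zero as $\tau_2/\tau_1\to0$. Setting (a) gives a NEP for all $q<1$ whenever $\tau_2\le\tau_1$.
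\item \emph{The condition $\det J<0$ is not sufficient.} The couplings $j_{11}=12$, $j_{12}=4$, $j_{21}=13$, $j_{22}=11$, used in \cite{wc} and \cite{deza}, have $q=13/33<1$. For them the threshold is $\hat\rho=(53+4\sqrt{165})/13\approx8.03$. So with $r_k=0$ and $\tau_2=9\tau_1$, some sigmoids and inputs give periodic orbits. With $r_k=1$ and responses ranging over $(0,1)$, a NEP always exists when $\tau_2\le4\tau_1$.
\item \emph{With bounded slopes it is not necessary either.} For $\rho=1$, $\alpha=3$ and $\beta\ge1$, setting (b) gives $q_c=4/3$. This covers couplings with $\det J>0$. It lies outside the reach of diagonal stability \cite{retnaraj}, which needs $\alpha<1$. It also lies outside that of Bendixson's divergence test, which needs $\rho(\alpha-1)\le1$.
\end{itemize}

\section{CONCLUSIONS}\label{sec:6}
Refractoriness and network size do not prevent reciprocal Wilson--Cowan networks with increasing responses from having an explicit energy landscape. The function (\ref{eq:Phi}) is a Lyapunov function whenever inequality (\ref{eq:LMI}) holds. That inequality involves the responses only through their saturation levels.

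For two populations, and for the positive definite networks of Theorem~\ref{th:2}(ii), the inequality is also necessary for excluding periodic orbits for all sigmoids and inputs. Beyond it, no other construction can supply a strict Lyapunov function for all of them.

These thresholds refer to whole classes of responses, so a particular sigmoid may still give convergent dynamics beyond them. The periodic orbits we construct are not claimed to be stable. For reciprocal networks not covered by Sections~\ref{sec:4} and \ref{sec:5} we have proved only sufficiency, and the exact threshold is left open.

\end{document}
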